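\documentclass{siamltex}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{{|\!|\!|}#1{|\!|\!|}}

\title{Local and pointwise fully computable a posteriori error bounds for stabilized approximations of an optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a control--constrained optimal control problem for a convection--reaction--diffusion equation with constant diffusion $\nu>0$, constant reaction $\kappa>0$ and a solenoidal Lipschitz field $\bb$. Allendes, Ot\'arola and Rankin obtained a fully computable bound for its global discretization error. We prove that their indicators give a fully computable bound in every weighted energy norm whose weight $e^\psi$ satisfies $2\nu|\nabla\psi|^2+\nu|\Delta\psi|+|\bb\cdot\nabla\psi|\le\alpha\kappa$ with $\alpha<1$. This bounds the error on subdomains, with decay rates that are independent of the regularization parameter and the control bounds. In the class of all conforming approximations, the coefficient of $|\bb\cdot\nabla\psi|$ is optimal and the coefficient $2$ cannot be lowered to $1.9$. For constant fields, and for fields that admit global flow coordinates, we deduce that the maximum norm error is equivalent, uniformly in $\nu\le1$, to the errors of two uncoupled linear problems plus a control indicator. For constant fields and bounded data we obtain a fully computable maximum norm bound and a guaranteed enclosure of the active set. The constants depend on $\kappa$ and on the regularization parameter.
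\end{abstract}

\section{Introduction}
This work is devoted to guaranteed bounds for the \emph{local} error in finite element approximations of a control--constrained optimal control problem. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, let $\vartheta>0$, and let $u_a<u_b$ be real numbers. The problem is to minimize
\begin{equation}\label{cost}
J(y,u)=\tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\tfrac\vartheta2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
-\nu\Delta y+\bb\cdot\nabla y+\kappa y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b\ \text{ a.e.}
\end{equation}

Allendes, Ot\'arola and Rankin \cite{AOR} discretize this problem with stabilized finite elements. Their main theorem bounds the total error by a fully computable quantity; the state and the adjoint state are measured in the energy norm and the control in $L^2(\Omega)$. They later treated linear flow models in the same spirit \cite{AOR2}. Guaranteed bounds of functional type are derived in \cite{Mali,Wolfmayr}. Kohls, R\"osch and Siebert \cite{KRS} reduce the a posteriori analysis to that of two linear equations, and Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} improve the dependence of such estimates on $\vartheta$. The upper bounds in these works are global. When convection dominates, a single unresolved layer can therefore determine the value of the estimator, and one cannot tell where the computed control may be trusted.

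Local results are available in other settings. Weighted a priori estimates for stabilized methods are classical \cite{JSW}, and Heinkenschloss and Leykekhman \cite{HL} obtained such estimates for control problems without control constraints. Local a posteriori estimates for a single elliptic equation appear in \cite{LN}. G\"ottlich, Schaller and Worthmann \cite{GSW} prove that perturbations of unconstrained linear--quadratic problems decay exponentially in space. In the maximum norm, there are estimators for a single convection--diffusion equation \cite{DFK} and for the constrained control of the Poisson equation \cite{ORS}; their constants are unspecified. We are not aware of fully computable local or pointwise bounds for \eqref{cost}--\eqref{state}.

The obstacle is the coupling. Global stability rests on the positivity of $T^*T$, where $T$ is the solution operator of the state equation, and a weight destroys this structure. Treating the weight as a perturbation of the coupled system would make the decay rate deteriorate as $\vartheta\to0$. We show instead that $T^*T$ remains positive in an explicit class of weighted spaces (Lemma \ref{le:positive}). This leads to the following results.
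\begin{itemize}
\item A fully computable bound for the error in every admissible weighted norm, on any mesh (Theorem \ref{th:local}). The constant weight recovers the main theorem of \cite{AOR}, with a bound that is never larger. Other weights bound the error on subdomains (Corollary \ref{co:sub}).
\item Two examples showing that, for general conforming approximations, the class of weights is nearly the largest possible (Theorem \ref{th:sharp}).
\item A maximum norm analogue of the equivalence in \cite{KRS}, uniform in $\nu\le1$, for constant fields and for fields with global flow coordinates (Theorem \ref{th:max}).
\item For constant fields and bounded data, a fully computable maximum norm bound and an enclosure of the active set (Corollary \ref{co:max}).
\end{itemize}
The reliability constants depend on $\vartheta$ and $\kappa$. As in \cite[Section 4]{AOR}, the efficiency constants also depend on $\nu$ and $\bb$. We report no numerical experiments.

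We borrow several ideas. Conjugation by exponential weights is due to Combes and Thomas \cite{CT} and Agmon \cite{Agmon}; Davies \cite{Davies} applied it to higher order operators. The passage from decay in $L^2$ to stability in $L^\infty$ is in the spirit of Jaffard \cite{Jaffard}. Enclosing a contact set by means of pointwise bounds follows \cite{NSV}.

Section \ref{s:prelim} fixes the notation. Section \ref{s:state} deals with the state equation and Section \ref{s:control} with the weighted bounds for the control problem. The maximum norm is the subject of Section \ref{s:max}, and Section \ref{s:examples} contains the examples.

\section{Preliminaries}\label{s:prelim}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with a subscript $K$ when the domain is $K$. The norm of $L^\infty(\Omega)$ is $\|\cdot\|_\infty$. As in \cite{AOR}, we assume throughout:
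\begin{itemize}
\item[\textbf{(A1)}] $\nu$ and $\kappa$ are positive constants;
\item[\textbf{(A2)}] $\bb\in W^{1,\infty}(\Omega)^d$ and $\operatorname{div}\bb=0$;
\item[\textbf{(A3)}] $f,y_\Omega\in L^2(\Omega)$.
\end{itemize}
Set
\[
\B(z,v)=\nu(\nabla z,\nabla v)+(\bb\cdot\nabla z+\kappa z,v),\qquad \norm{v}_K^2=\nu\|\nabla v\|_K^2+\kappa\|v\|_K^2 .
\]
For $g\in L^2(\Omega)$, define $Tg,T^*g\in H_0^1(\Omega)$ by $\B(Tg,v)=(g,v)=\B(v,T^*g)$ for all $v\in H_0^1(\Omega)$. The operator $T^*$ is the $L^2$ adjoint of $T$, and it is also the solution operator for the field $-\bb$. By coercivity, the weak maximum principle \cite[Theorem 8.1]{GT} and interpolation, both operators preserve positivity and have norm at most $1/\kappa$ on $L^q(\Omega)$, $2\le q\le\infty$.

Let $\T=\{K\}$ be a conforming simplicial mesh of $\Omega$, and let $h_K$ be the diameter of $K$. The space $\mathbb V(\T)\subset H_0^1(\Omega)$ consists of the continuous piecewise linear functions. Integrals are assumed to be evaluated exactly.

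Let $0\le\alpha<1$. We call $w=e^\psi$ an \emph{$\alpha$--admissible weight} if $\psi\in W^{2,\infty}(\Omega)$ and
\begin{equation}\label{adm}
2\nu|\nabla\psi|^2+\nu|\Delta\psi|+|\bb\cdot\nabla\psi|\le\alpha\kappa\quad\text{a.e. in }\Omega .
\end{equation}
For such a weight we put $w_K=\max_Kw$ and
\[
\Gamma=\frac{1+\sqrt\alpha}{1-\sqrt\alpha},\qquad \|v\|_w=\|wv\|,\qquad \norm{v}_w^2=\nu\|w\nabla v\|^2+\kappa\|wv\|^2 .
\]
For a family of indicators $\{\eta_K\}$ we write $\eta_w=(\sum_Kw_K^2\eta_K^2)^{1/2}$.

\section{A posteriori error analysis for the state equation}\label{s:state}
Every statement in this section also holds for the adjoint equation, upon replacing $\bb$ by $-\bb$.

\subsection{Stabilized schemes and their residuals}
Given $q\in L^2(\Omega)$, let $z_\T\in\mathbb V(\T)$ satisfy
\begin{equation}\label{scheme}
\B(z_\T,v)+\sum_{K\in\T}\mathcal S_K(v)=(q,v)\qquad\forall v\in\mathbb V(\T).
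\end{equation}
Here $\mathcal S_K$ is zero or is the local SUPG, GLS, CIP or ES term of \cite[Section 3.3]{AOR}, evaluated at $z_\T$ and $q$. The residual is $r(v)=\B(Tq-z_\T,v)$.

Let $R_K$ be the $L^2(K)$ projection of $q-\bb\cdot\nabla z_\T-\kappa z_\T$ onto $\mathbb P_1(K)$, and let $\osc_K$ be the remainder, which is orthogonal to $\mathbb P_1(K)$. Let $J_F$ be the jump of the normal component of $\nu\nabla z_\T$ across an interior face $F$. We use the following results from \cite[Sections 3.2--3.7]{AOR}.

\begin{proposition}[equilibrated residual]\label{pr:AOR}
Local computations yield constants $c_K$ and fields $\bs_K\in\mathbb P_2(K)^d$ such that, for $v\in H_0^1(\Omega)$,
\begin{equation}\label{rep}
r(v)=\sum_{K\in\T}r_K(v),\qquad r_K(v):=(c_K+\osc_K,v)_K+(\bs_K,\nabla v)_K,
\end{equation}
and $r_K=\mathcal S_K$ on $\mathbb P_1(K)$. Moreover, $|r(v)|\le\sum_K\eta_K\norm{v}_K$ with
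\begin{equation}\label{eta}
\eta_K=\frac{\|c_K\|_K}{\sqrt\kappa}+\frac{\|\bs_K\|_K}{\sqrt\nu}+\min\Big\{\frac{h_K}{\pi\sqrt\nu},\frac1{\sqrt\kappa}\Big\}\|\osc_K\|_K .
\end{equation}
On shape regular meshes, with $\lambda_n$ denoting the nodal basis functions,
\begin{equation}\label{sigma}
\|\bs_K\|_{L^\infty(K)}\le C\max_{K'\cap K\ne\emptyset}\Big(h_{K'}\|R_{K'}\|_{L^\infty(K')}+\max_{F\subset K'}|J_F|+h_{K'}^{1-d}\max_n|\mathcal S_{K'}(\lambda_n)|\Big).
\end{equation}
\end{proposition}

In \cite{AOR} the last bound is given in $L^2$; the form \eqref{sigma} follows by inverse inequalities. For efficiency, and only for efficiency, we assume:
\begin{itemize}
\item[\textbf{(S)}] The meshes are shape regular. The stabilization parameters satisfy $\tau_K\le Ch_K^2$ for SUPG and GLS, $\tau_F\le Ch_F^2$ for CIP, and $\tau_F\le C$ for ES. The constant $C$ may depend on $\nu$, $\bb$ and $\kappa$.
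\end{itemize}
The parameters used in the computations of \cite{AOR} satisfy these bounds.

\subsection{Weighted stability}
\begin{lemma}[weighted energy estimate]\label{le:energy}
Let $w$ be $\alpha$--admissible, $g\in L^2(\Omega)$ and $z\in H_0^1(\Omega)$. If $|\B(z,v)-(g,v)|\le\sum_K\eta_K\norm{v}_K$ for all $v\in H_0^1(\Omega)$, then
\[
\norm{z}_w\le\Gamma\big(\eta_w+\kappa^{-1/2}\|g\|_w\big).
\]
\end{lemma}
\begin{proof}
For $\alpha=0$ the weight is constant and the claim is standard, so let $\alpha>0$. Put
\[
X=\sqrt\nu\,w|\nabla z|,\quad Y=\sqrt\kappa\,w|z|,\quad a=\sqrt{\nu/\kappa}\,|\nabla\psi|,\quad c=|\bb\cdot\nabla\psi|/\kappa,
\]
so that $2a^2+c\le\alpha$. By \textbf{(A2)}, $(\bb\cdot\nabla z,w^2z)=-(\bb\cdot\nabla\psi,w^2z^2)$. Since $2aXY\le\sqrt\alpha X^2+a^2Y^2/\sqrt\alpha$, we obtain
\[
\B(z,w^2z)\ge\int_\Omega\big(X^2+Y^2-2aXY-cY^2\big)\ge(1-\sqrt\alpha)\norm{z}_w^2 .
\]
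The map $(X,Y)\mapsto(X+2aY,Y)$ has Euclidean norm $a+\sqrt{1+a^2}\le1+\sqrt\alpha$. Hence
\[
\norm{w^2z}_K^2\le w_K^2\int_K\big((X+2aY)^2+Y^2\big)\le(1+\sqrt\alpha)^2w_K^2\int_K(X^2+Y^2).
\]
Taking $v=w^2z$ and using the Cauchy--Schwarz inequality gives the claim.
\end{proof}

The next lemma is the key to all our results on the control problem.

\begin{lemma}[weighted positivity]\label{le:positive}
If $w$ is $\alpha$--admissible, then
\[
(w^2g,T^*Tg)\ge\Gamma^{-1}\|w^{-1}T(w^2g)\|^2\qquad\forall g\in L^2(\Omega).
\]
\end{lemma}
\begin{proof}
We divide the argument into three steps.

\noindent\framebox{Step 1.} For $Y,Z\in H_0^1(\Omega)$ define $Q=\nu\Delta\psi+\bb\cdot\nabla\psi$ and
\[
\B_0(Y,Z)=\B(Y,Z)-\nu(|\nabla\psi|^2Y,Z),\qquad \mathcal NZ=2\nu\nabla\psi\cdot\nabla Z+QZ .
\]
The product rule and an integration by parts in the term $\nu(\nabla\psi\cdot\nabla Y,Z)$ yield
\begin{equation}\label{conj}
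\B(w^{\mp1}Y,w^{\pm1}Z)=\B_0(Y,Z)\mp(Y,\mathcal NZ).
\end{equation}
Let $Y_+=wTg$ and $Y_-=w^{-1}T(w^2g)$, so that $(w^2g,T^*Tg)=(Y_+,Y_-)$. We have $\B(w^{\mp1}Y_\pm,w^{\pm1}Z)=(wg,Z)$ for both signs. Therefore $D=Y_+-Y_-$ satisfies
\begin{equation}\label{diff}
\B_0(D,Z)=(Y_++Y_-,\mathcal NZ)\qquad\forall Z\in H_0^1(\Omega).
\end{equation}

\noindent\framebox{Step 2.} The form $\B_0$ is coercive by \eqref{adm}. Choose $Z\in H_0^1(\Omega)$ with $\B_0(v,Z)=(D,v)$ for all $v\in H_0^1(\Omega)$. The Cauchy--Schwarz inequality and \eqref{adm} give, pointwise,
\begin{align*}
|\mathcal NZ|^2&\le\big(2\nu|\nabla\psi|^2+|Q|\big)\big(2\nu|\nabla Z|^2+|Q|Z^2\big)\\
&\le\alpha\kappa\big(2\nu|\nabla Z|^2+(\kappa-2\nu|\nabla\psi|^2)Z^2\big).
\end{align*}
Integration over $\Omega$ leads to
\[
\|\mathcal NZ\|^2\le\alpha\kappa\big(2\B_0(Z,Z)-\kappa\|Z\|^2\big)=\alpha\big(2(D,\kappa Z)-\|\kappa Z\|^2\big)\le\alpha\|D\|^2 .
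\]
Since $\B_0(D,Z)=\|D\|^2$, identity \eqref{diff} shows that $\|D\|\le\sqrt\alpha\,\|Y_++Y_-\|$.

\noindent\framebox{Step 3.} It follows that
\[
4(Y_+,Y_-)=\|Y_++Y_-\|^2-\|D\|^2\ge(1-\alpha)\|Y_++Y_-\|^2
\]
and that $2\|Y_-\|\le(1+\sqrt\alpha)\|Y_++Y_-\|$. These two bounds prove the lemma.
\end{proof}

\subsection{A fully computable bound in the maximum norm}
In this subsection $\bb$ is constant and $q\in L^\infty(\Omega)$. The fundamental solution on $\R^d$ is
\begin{equation}\label{G}
G(x)=\int_0^\infty e^{-\kappa t}H_t(x-t\bb)\,\mathrm dt,\qquad H_t(x)=(4\pi\nu t)^{-d/2}e^{-|x|^2/(4\nu t)} .
\end{equation}
Let $\bar\bs_K$ be the mean value of $\bs_K$ on $K$, and set
\begin{gather*}
s_K=\|\bs_K-\bar\bs_K\|_{L^\infty(K)}+\tfrac12h_K\|\osc_K\|_{L^\infty(K)},\qquad \hat h_K=\min\{h_K,\sqrt{\nu/\kappa}\},\\
h_*=\min_K\hat h_K,\qquad \ell=3+\log\big(\sqrt{\nu/\kappa}/h_*\big).
\end{gather*}

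\begin{theorem}[pointwise bound]\label{th:pde}
Let $\bb$ be constant, $q\in L^\infty(\Omega)$, and let $z_\T$ solve \eqref{scheme}. Then
\begin{equation}\label{E}
\|Tq-z_\T\|_\infty\le\mathcal E:=\frac2\kappa\max_K|c_K|+\frac{2d}{\sqrt{\nu\kappa}}\max_K|\bar\bs_K|+\frac{2d\ell}{\nu}\max_K\hat h_Ks_K .
\end{equation}
If \textbf{(S)} holds, then
\[
\mathcal E\le C\ell\Big(\|Tq-z_\T\|_\infty+\max_Kh_K^2\|\osc_K\|_{L^\infty(K)}\Big),
\]
where $C$ may depend on $\nu$, $\bb$ and $\kappa$ but not on the size of the elements.
\end{theorem}
\begin{proof}
We proceed in three steps.

\noindent\framebox{Step 1.} Formula \eqref{rep} extends $r$ to $H^1(\R^d)$. The solution $z_0\in H^1(\R^d)$ of $-\nu\Delta z_0+\bb\cdot\nabla z_0+\kappa z_0=r$ is
\[
z_0(x)=\int_0^\infty e^{-\kappa t}\,r(\phi)\,\mathrm dt,\qquad \phi=H_t(x-t\bb-\cdot).
\]
The function $Tq-z_\T-z_0$ solves the homogeneous equation in $\Omega$ and has trace $-z_0$. The maximum principle thus gives $\|Tq-z_\T\|_\infty\le2\|z_0\|_{L^\infty(\R^d)}$.

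\noindent\framebox{Step 2.} On a convex set $K$, a function $v$ with zero mean satisfies $\|v\|_{L^1(K)}\le\frac12h_K\|\nabla v\|_{L^1(K)}$ \cite{AD}. Recall that $\osc_K$ is orthogonal to $\mathbb P_1(K)$ and that $\bs_K-\bar\bs_K$ has zero mean. Consequently,
\[
|r_K(\phi)|\le|c_K|\,\|\phi\|_{L^1(K)}+\sum_{i=1}^d\Big(|\bar\bs_K|\,\|\partial_i\phi\|_{L^1(K)}+s_K\inf_{c\in\R}\|\partial_i\phi-c\|_{L^1(K)}\Big).
\]
The infimum is at most $\|\partial_i\phi\|_{L^1(K)}$, and also at most $\frac12h_K\|\nabla\partial_i\phi\|_{L^1(K)}$. Gaussian moments give
\[
\|\phi\|_{L^1(\R^d)}=1,\quad\|\partial_i\phi\|_{L^1(\R^d)}=\frac1{\sqrt{\pi\nu t}},\quad\|\nabla\partial_i\phi\|_{L^1(\R^d)}\le\frac{\sqrt{d+1}}{2\nu t}\le\frac1{\nu t}.
\]
After summation over $K$ and integration in $t$, the terms with $c_K$ and $\bar\bs_K$ contribute at most $\kappa^{-1}\max_K|c_K|$ and $d(\nu\kappa)^{-1/2}\max_K|\bar\bs_K|$.

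Let $m=\nu^{-1}\max_K\hat h_Ks_K$. On elements with $h_K>\sqrt{\nu/\kappa}$ we have $s_K\le m\sqrt{\nu\kappa}$, and the first bound for the infimum contributes at most $dm$. On the other elements we use the first bound for $t<t_0=h_*^2/\nu$ and the second for $t>t_0$. Their contribution is at most
\[
dm\Big(\frac\nu{h_*}\int_0^{t_0}\frac{\mathrm dt}{\sqrt{\pi\nu t}}+\frac12\int_{t_0}^\infty\frac{e^{-\kappa t}}t\,\mathrm dt\Big)\le dm\Big(\frac2{\sqrt\pi}+\frac1{2e}+\frac12\log\frac1{\kappa t_0}\Big)\le dm(\ell-1).
\]
This proves \eqref{E}.

\noindent\framebox{Step 3.} Assume \textbf{(S)} and put
\[
\mu=\max_K\Big(h_K^2\|R_K\|_{L^\infty(K)}+h_K^2\|\osc_K\|_{L^\infty(K)}+h_K\max_{F\subset K}|J_F|\Big).
\]
Let $\lambda\in\mathbb P_1(K)$. The SUPG and GLS terms are bounded by $C\tau_K|K|\,\|R_K+\osc_K\|_{L^\infty(K)}\|\lambda\|_{W^{1,\infty}(K)}$. The CIP and ES terms are bounded by $Ch_K^2\sum_{F\subset K}|F||J_F||\nabla\lambda|$. In every case,
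\[
|\mathcal S_K(\lambda)|\le C|K|\,\mu\,\|\lambda\|_{W^{1,\infty}(K)} .
\]
We test the identity $r_K=\mathcal S_K$ with $1$ and with the coordinates centered at the barycenter of $K$, and obtain $|c_K|+|\bar\bs_K|\le C\mu$. By \eqref{sigma} we also have $h_Ks_K\le C\mu$. Thus $\mathcal E\le C\ell\mu$.

It remains to bound $\mu$, which we do as in \cite{Nochetto}. For $\phi\in C_c^\infty(\Omega)$,
\[
\sum_K(R_K+\osc_K,\phi)_K-\sum_F\int_FJ_F\phi=r(\phi)=(Tq-z_\T,-\nu\Delta\phi-\bb\cdot\nabla\phi+\kappa\phi).
\]
First let $\phi$ be $R_K$ times a bump of width comparable to $h_K$ that is supported in $K$. By scaling, $h_K^2\|R_K\|_{L^\infty(K)}\le C(\|Tq-z_\T\|_\infty+h_K^2\|\osc_K\|_{L^\infty(K)})$. Then let $\phi$ be such a bump centered at the barycenter of $F$ and supported in the two adjacent elements. Since $J_F$ is constant, this gives the corresponding bound for $h_K|J_F|$.
\end{proof}

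\section{Optimal control problem}\label{s:control}
Let $\Pi(s)=\min\{u_b,\max\{u_a,s\}\}$. Problem \eqref{cost}--\eqref{state} has a unique solution, which is characterized by \cite[Chapter 2]{Tr}
\begin{equation}\label{opt}
\bar y=T(f+\bar u),\qquad\bar p=T^*(\bar y-y_\Omega),\qquad\bar u=\Pi(-\bar p/\vartheta).
\end{equation}
Let $(y_\T,p_\T,u_\T)\in H_0^1(\Omega)\times H_0^1(\Omega)\times L^2(\Omega)$ be an approximation. The errors of the two uncoupled linear problems and the defect in the projection formula are
\[
e_{st}=T(f+u_\T)-y_\T,\qquad e_{ad}=T^*(y_\T-y_\Omega)-p_\T,\qquad e_{ct}=\Pi(-p_\T/\vartheta)-u_\T .
\]
We set $\eta_{ct,K}=\|e_{ct}\|_K$. We assume that nonnegative numbers $\eta_{st,K}$ and $\eta_{ad,K}$ are known such that, for all $v\in H_0^1(\Omega)$,
\begin{equation}\label{R}
|\B(e_{st},v)|\le\sum_K\eta_{st,K}\norm{v}_K,\qquad|\B(v,e_{ad})|\le\sum_K\eta_{ad,K}\norm{v}_K .
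\end{equation}

The case of interest is the \emph{stabilized scheme} of \cite[Section 4]{AOR}. There $y_\T$ solves \eqref{scheme} with $q=f+u_\T$, the function $p_\T$ solves the adjoint version with $q=y_\T-y_\Omega$, and the piecewise constant $u_\T$ solves the discrete variational inequality. The two stabilizations may differ. By Proposition \ref{pr:AOR}, every solution of this scheme satisfies \eqref{R} with the indicators \eqref{eta}, which are those of \cite{AOR}.

\subsection{A posteriori error analysis: reliability}
\begin{theorem}[local reliability]\label{th:local}
Assume \textbf{(A1)}--\textbf{(A3)} and \eqref{R}, and let $w$ be $\alpha$--admissible. Then
\begin{align*}
\|\bar u-u_\T\|_w&\le\Upsilon_u:=\eta_{ct,w}+\frac\Gamma{\sqrt\kappa}\Big(\frac{\eta_{ad,w}}\vartheta+\mathsf c\Big(\eta_{st,w}+\frac{\eta_{ct,w}}{\sqrt\kappa}\Big)\Big),\\
\norm{\bar y-y_\T}_w&\le\Upsilon_y:=\Gamma\big(\eta_{st,w}+\kappa^{-1/2}\Upsilon_u\big),\\
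\norm{\bar p-p_\T}_w&\le\Upsilon_p:=\Gamma\big(\eta_{ad,w}+\kappa^{-1}\Upsilon_y\big),
\end{align*}
where $\mathsf c=\min\big\{\frac12\sqrt{\Gamma/\vartheta},\ \Gamma/(\vartheta\kappa)\big\}$.
\end{theorem}
\begin{proof}
We proceed in three steps.

\noindent\framebox{Step 1.} Let $\delta=\bar u-\Pi(-p_\T/\vartheta)$, so that $\bar u-u_\T=\delta+e_{ct}$. By \eqref{opt},
\begin{equation}\label{errors}
\bar y-y_\T=e_{st}+T(\bar u-u_\T),\qquad\bar p-p_\T=e_{ad}+T^*(\bar y-y_\T).
\end{equation}
Therefore
\begin{equation}\label{split}
\bar p-p_\T=p_\star+T^*T\delta,\qquad p_\star:=e_{ad}+T^*y_\star,\qquad y_\star:=e_{st}+Te_{ct}.
\end{equation}
Lemma \ref{le:energy} and \eqref{R} give
\begin{equation}\label{stars}
\|e_{ad}\|_w\le\frac{\Gamma}{\sqrt\kappa}\,\eta_{ad,w},\quad\|y_\star\|_w\le\frac\Gamma{\sqrt\kappa}\Big(\eta_{st,w}+\frac{\eta_{ct,w}}{\sqrt\kappa}\Big),\quad\|T^*y_\star\|_w\le\frac\Gamma\kappa\|y_\star\|_w .
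\end{equation}

\noindent\framebox{Step 2.} The function $\Pi$ is nondecreasing and $1$--Lipschitz. Hence $\vartheta\delta^2\le-\delta(\bar p-p_\T)$ almost everywhere. We multiply by $w^2$, integrate, and apply \eqref{split} and Lemma \ref{le:positive}. With $Y=w^{-1}T(w^2\delta)$, this yields
\begin{equation}\label{basic}
\vartheta\|\delta\|_w^2+\Gamma^{-1}\|Y\|^2\le-(w^2\delta,p_\star)=-(w^2\delta,e_{ad})-(Y,wy_\star).
\end{equation}
The middle expression gives
\begin{equation}\label{delta}
\|\delta\|_w\le\vartheta^{-1}\|p_\star\|_w\le\vartheta^{-1}\|e_{ad}\|_w+\frac{\Gamma}{\vartheta\kappa}\|y_\star\|_w .
\end{equation}
The last expression and Young's inequality give
\[
\vartheta\|\delta\|_w^2\le\|e_{ad}\|_w\|\delta\|_w+\tfrac\Gamma4\|y_\star\|_w^2,
\]
and so $\|\delta\|_w\le\vartheta^{-1}\|e_{ad}\|_w+\frac12\sqrt{\Gamma/\vartheta}\,\|y_\star\|_w$. The smaller of the two bounds, together with \eqref{stars}, proves the estimate for the control.

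\noindent\framebox{Step 3.} By \eqref{errors}, Lemma \ref{le:energy} applies to $\bar y-y_\T$ with $g=\bar u-u_\T$. Its adjoint version applies to $\bar p-p_\T$ with $g=\bar y-y_\T$. This gives the other two estimates.
\end{proof}

\begin{remark}[the global bound]
For $w=1$ we have $\Gamma=1$ and $\mathsf c\le1/(\vartheta\kappa)$. Repeated use of $(s+t)^2\le2s^2+2t^2$ then gives
\[
\Upsilon_u^2\le\tfrac8{\vartheta^2\kappa^3}\eta_{st}^2+\tfrac4{\vartheta^2\kappa}\eta_{ad}^2+\big(2+\tfrac8{\vartheta^2\kappa^4}\big)\eta_{ct}^2,
\]
as well as $\Upsilon_y^2\le2\eta_{st}^2+2\kappa^{-1}\Upsilon_u^2$ and $\Upsilon_p^2\le2\eta_{ad}^2+2\kappa^{-2}\Upsilon_y^2$. The sum of the three resulting bounds is exactly the squared estimator in the global reliability theorem of \cite[Section 4.1]{AOR}. That theorem is thus contained in Theorem \ref{th:local}.
\end{remark}

\begin{corollary}[bounds on subdomains]\label{co:sub}
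Assume \textbf{(A1)}--\textbf{(A3)} and \eqref{R}, and let $\alpha<1$. In each of the following cases, $\Upsilon_y$, $\Upsilon_p$ and $\Upsilon_u$ bound the unweighted errors on $\omega$.
\begin{itemize}
\item[(i)] Let $I_1,\dots,I_d$ be intervals, and let $\gamma_i\ge0$ satisfy
\[
2\nu\sum_i\gamma_i^2+\sum_i\gamma_i\|b_i\|_\infty\le\alpha\kappa .
\]
Take $\omega=\Omega\cap\prod_iI_i$ and $w=\prod_i\sech(\gamma_i\dist(x_i,I_i))$.
\item[(ii)] Let $\Psi\in W^{2,\infty}(\Omega)$ satisfy $\bb\cdot\nabla\Psi=0$, let $I$ be an interval, and let $\gamma\ge0$ satisfy
\[
2\nu\gamma^2\|\nabla\Psi\|_\infty^2+\nu\gamma\|\Delta\Psi\|_\infty\le\alpha\kappa .
\]
Take $\omega=\{\Psi\in I\}$ and $w=\sech(\gamma\dist(\Psi,I))$.
\end{itemize}
\end{corollary}
\begin{proof}
The function $\Lambda(t)=\log\cosh(\gamma\dist(t,I))$ is of class $C^{1,1}$. It satisfies $|\Lambda'|\le\gamma$ and $2|\Lambda'|^2+|\Lambda''|\le2\gamma^2$. By the chain rule both weights are $\alpha$--admissible, and both equal $1$ on $\omega$.
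\end{proof}

\begin{remark}[crosswind localization]
In a simply connected planar domain, the stream function of $\bb$ can be used in (ii), with $\gamma$ of order $\nu^{-1/2}$ for small $\nu$. The indicators of elements on which $\dist(\Psi,I)\ge t$ then enter the bound with a factor at most $2e^{-\gamma t}$. This rate does not depend on $\vartheta$, the active set or the mesh. Changing the subdomain requires no new solves, only a reweighting of the same indicators.
\end{remark}

\subsection{Error estimator: efficiency}
For the stabilized scheme, and under \textbf{(S)}, it is proved in \cite[Section 4.2]{AOR} that
\[
\eta_{st,K}^2+\eta_{ad,K}^2+\eta_{ct,K}^2\le C\sum_{K'\subset D_K}\big(\norm{\bar y-y_\T}_{K'}^2+\norm{\bar p-p_\T}_{K'}^2+\|\bar u-u_\T\|_{K'}^2+o_{K'}^2\big).
\]
Here $D_K$ is a patch of at most two layers of elements around $K$, and $o_K^2=h_K(\|\osc_K^{st}\|_K^2+\|\osc_K^{ad}\|_K^2)$. The constant depends on the physical parameters. Multiplying by $w_K^2$ and summing, we obtain the converse of Theorem \ref{th:local}:
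\[
\Upsilon_y+\Upsilon_p+\Upsilon_u\le C\max_K\frac{\max_{D_K}w}{\min_{D_K}w}\Big(\norm{\bar y-y_\T}_w+\norm{\bar p-p_\T}_w+\|\bar u-u_\T\|_w+o_w\Big).
\]
By \eqref{adm}, the quotient is bounded if $h_K\le C\sqrt{\nu/\kappa}$ on the patches where $w$ is not constant.

\section{A posteriori error estimation in the maximum norm}\label{s:max}
The optimality system has no comparison principle, and the map $u\mapsto\Pi(-T^*(T(f+u)-y_\Omega)/\vartheta)$ need not be a contraction when $\vartheta\kappa^2\le1$. The usual argument passes from $L^2(\Omega)$ to $L^\infty(\Omega)$ by elliptic regularity and loses a power of $\nu$. We avoid this loss by applying \eqref{delta} with weights that are concentrated on thin tubes.

We treat constant fields and fields with global flow coordinates:
\begin{itemize}
\item[\textbf{(F)}] There is a bi--Lipschitz map $\Phi=(\varphi,\Psi_1,\dots,\Psi_{d-1})\in W^{2,\infty}(\Omega)^d$ such that $\bb\cdot\nabla\varphi=1$ and $\bb\cdot\nabla\Psi_i=0$ for all $i$.
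\end{itemize}
For example, \textbf{(F)} holds if $\bb$ extends to a bounded $C^2$ field on $\R^d$ with $\inf b_1>0$. One takes for $\varphi$ the travel time from $\{x_1=0\}$, and for $(\Psi_i)$ the point where the streamline crosses that hyperplane.

\subsection{The state and adjoint equations}
\begin{lemma}[constant fields]\label{le:const}
Let $\bb$ be constant and $k=G(-\,\cdot)*G$. There is an even function $w>0$ on $\R^d$ whose translates are all $\frac58$--admissible and which satisfies
\[
\|k/w\|_{L^2(\R^d)}\|w\|_{L^2(\R^d)}\le4\kappa^{-2}.
\]
\end{lemma}
\begin{proof}
After a rotation and a dilation we may assume that $\nu=\kappa=1$ and $\bb=(\beta,0,\dots,0)$ with $\beta\ge0$. Let
\[
w=\prod_i\sech(\gamma_ix_i),\qquad\gamma_1=\tfrac14(1+\beta^2)^{-1/2},\qquad\gamma_i=\tfrac14\ \ (i\ge2).
\]
Admissibility follows as in Corollary \ref{co:sub}, and $\|w\|^2_{L^2(\R^d)}=8^d\sqrt{1+\beta^2}$.

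The function $1/w$ is the average of the exponentials $e^{\gamma\cdot x}$ with $\gamma=(\pm\gamma_1,\dots,\pm\gamma_d)$. For each of them, $e^{\gamma\cdot x}k$ is the convolution of $e^{\gamma\cdot x}G(x)$ and $e^{\gamma\cdot x}G(-x)$. By \eqref{G}, these two factors have the Fourier transforms
\[
(m+|\xi|^2+\mathrm i\,c\cdot\xi)^{-1},\qquad m=1-|\gamma|^2\mp\bb\cdot\gamma,\qquad c=2\gamma\pm\bb .
\]
Since $\gamma_1^2+\beta\gamma_1\le\frac14$, we have $m\ge\frac58$ and
\[
|c|^2+2m=\beta^2+2+2|\gamma|^2\pm2\bb\cdot\gamma\ge1+\beta^2 .
\]
Write $\xi=(s,\xi')$ with $s$ in the direction of $c$. Then
\[
\big|m+|\xi|^2+\mathrm i\,c\cdot\xi\big|^2\ge\big(\tfrac58+|\xi'|^2\big)^2+(1+\beta^2)s^2 .
\]
Plancherel's theorem and integration in $s$ give
\[
\|e^{\gamma\cdot x}k\|^2_{L^2(\R^d)}\le\frac{(2\pi)^{-d}\,\pi}{2\sqrt{1+\beta^2}}\int_{\R^{d-1}}\frac{\mathrm d\xi'}{(\frac58+|\xi'|^2)^3}.
\]
The integral equals $\frac{3\pi}8(\frac85)^{5/2}$ for $d=2$ and $\frac\pi2(\frac85)^2$ for $d=3$. The square of the product in the statement is therefore at most $3(\frac85)^{5/2}$ or $\frac{16}\pi(\frac85)^2$, respectively. Both numbers are less than $16$.
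\end{proof}

\begin{lemma}[variable fields]\label{le:var}
Assume \textbf{(F)} and let $n=d-1$. Then
\[
\|T^*g\|_\infty\le C\nu^{-n/8}\|g\|_{L^4(\Omega)}\qquad\forall g\in L^4(\Omega),
\]
where $C$ depends only on $\Phi$ and $\kappa$.
\end{lemma}
\begin{proof}
We use Stampacchia's truncation method, with $\varphi$ in the role of time. Let $z=T^*g$. For $s\ge0$ put $z_s=(z-s)_+$, $A_s=\{z>s\}$ and $I_s=(|g|,z_s)$. Testing with $z_s$ gives $\nu\|\nabla z_s\|^2\le I_s$.

Next we test with $\zeta(\varphi)z_s$, where $\zeta$ increases linearly from $0$ to $1$ on $[t,t+\nu]$ and is constant elsewhere. The convective term equals $\frac12\int_\Omega\zeta'(\varphi)z_s^2$. Hence
\begin{align*}
\frac12\int_\Omega\zeta'(\varphi)z_s^2&\le I_s+\nu\int_\Omega\zeta'(\varphi)|\nabla\varphi||\nabla z_s|z_s\\
&\le I_s+\frac14\int_\Omega\zeta'(\varphi)z_s^2+C\nu\|\nabla z_s\|^2 .
\end{align*}
Let $v=z_s\circ\Phi^{-1}$, extended by zero to $\R\times\R^n$. For every $t$ we obtain
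\[
\|v(t,\cdot)\|_{L^2(\R^n)}^2\le\frac2\nu\int_t^{t+\nu}\|v(t',\cdot)\|_{L^2(\R^n)}^2\,\mathrm dt'+2\nu\|\partial_tv\|^2_{L^2(\R^d)}\le CI_s .
\]
Put $\rho=2+4/n$. We apply the Gagliardo--Nirenberg inequality $\|v\|_{L^\rho}^\rho\le C\|v\|_{L^2}^{4/n}\|\nabla v\|_{L^2}^2$ on each slice $\{t\}\times\R^n$ and integrate in $t$. The result is $\|z_s\|_{L^\rho}^\rho\le C\nu^{-1}I_s^{\rho/2}$. By H\"older's inequality, $I_s\le\|g\|_{L^4}\|z_s\|_{L^\rho}|A_s|^{3/4-1/\rho}$. Thus, for $s'>s$,
\[
(s'-s)|A_{s'}|^{1/\rho}\le\|z_s\|_{L^\rho}\le C\nu^{-2/\rho}\|g\|_{L^4}|A_s|^{3/4-1/\rho}.
\]
Since $3/4-2/\rho>0$, Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS} shows that, for every $s\ge0$,
\[
z\le s+C\nu^{-2/\rho}\|g\|_{L^4}|A_s|^{3/4-2/\rho}\quad\text{a.e.}
\]
Choose $s=\kappa^{-1}\nu^{-n/8}\|g\|_{L^4}$. As $\|z\|_{L^4}\le\kappa^{-1}\|g\|_{L^4}$, we have $|A_s|\le\nu^{n/2}$. The identity $(n+2)/\rho=n/2$ now gives $z\le C\nu^{-n/8}\|g\|_{L^4}$. The same argument applies to $-z$.
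\end{proof}

\subsection{The optimal control problem}
\begin{theorem}[equivalence in the maximum norm]\label{th:max}
Assume \textbf{(A1)}--\textbf{(A3)}. Suppose that $\bb$ is constant, or that \textbf{(F)} holds and $\nu\le1$. Let $e_{st}$, $e_{ad}$ and $e_{ct}$ be bounded. Then
\begin{align*}
\|\bar p-p_\T\|_\infty&\le\mathsf K\big(\|e_{ad}\|_\infty+\kappa^{-1}\|e_{st}\|_\infty+\kappa^{-2}\|e_{ct}\|_\infty\big),\\
\|\bar u-u_\T\|_\infty&\le\|e_{ct}\|_\infty+\vartheta^{-1}\|\bar p-p_\T\|_\infty,\\
\|\bar y-y_\T\|_\infty&\le\|e_{st}\|_\infty+\kappa^{-1}\|\bar u-u_\T\|_\infty .
\end{align*}
For constant $\bb$ one can take $\mathsf K=1+4/(\vartheta\kappa^2)$. Under \textbf{(F)}, the constant $\mathsf K$ depends only on $\Phi$, $\kappa$ and $\vartheta$. Conversely,
\begin{align*}
\|e_{st}\|_\infty&\le\|\bar y-y_\T\|_\infty+\kappa^{-1}\|\bar u-u_\T\|_\infty,\\
\|e_{ad}\|_\infty&\le\|\bar p-p_\T\|_\infty+\kappa^{-1}\|\bar y-y_\T\|_\infty,\\
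\|e_{ct}\|_\infty&\le\|\bar u-u_\T\|_\infty+\vartheta^{-1}\|\bar p-p_\T\|_\infty .
\end{align*}
\end{theorem}
\begin{proof}
We proceed in three steps.

\noindent\framebox{Step 1.} All inequalities but the first follow from \eqref{errors}, the bound $|\delta|\le|\bar p-p_\T|/\vartheta$, and the $L^\infty$ bounds for $T$ and $T^*$. Put $M=\|\bar p-p_\T\|_\infty$ and $P=\|p_\star\|_\infty$. By \eqref{split}, $P$ is at most the bracket in the first inequality, and $M$ is finite because $|\delta|\le u_b-u_a$. It suffices to show that $M\le\mathsf KP$.

\noindent\framebox{Step 2.} Let $\bb$ be constant, and extend $\delta$ by zero. Two applications of the comparison principle give $|T^*T\delta|\le k*|\delta|$. Take $w$ from Lemma \ref{le:const} and use \eqref{delta} with the weight $w(\cdot-x_0)$. For every $x_0$,
\[
(k*|\delta|)(x_0)\le\|k/w\|_{L^2(\R^d)}\|\delta\|_{w(\cdot-x_0)}\le\|k/w\|_{L^2(\R^d)}\|w\|_{L^2(\R^d)}\frac P\vartheta\le\frac{4P}{\vartheta\kappa^2}.
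\]
The claim follows from \eqref{split}.

\noindent\framebox{Step 3.} Assume \textbf{(F)} and $\nu\le1$. Fix $x_0\in\Omega$ and put
\[
w=\prod_{i=1}^n\sech\big(\gamma\nu^{-1/2}(\Psi_i-\Psi_i(x_0))\big).
\]
The left hand side of \eqref{adm} is at most $C(\gamma^2+\gamma)$. Hence $w$ is $\frac12$--admissible for some $\gamma>0$ that depends only on $\Phi$ and $\kappa$. A change of variables shows that $\|w\|\le C\nu^{n/4}$. By Lemma \ref{le:energy} and \eqref{delta}, the function $z=T\delta$ satisfies
\[
\|z\|_w\le C\nu^{n/4}P,\qquad\|z\|_\infty\le M/(\vartheta\kappa).
\]
Let $t=\vartheta\kappa^2/4$, and write $z=z_1+z_2$ with $z_1=z\,1_{\{w\ge t\}}$. Then
\[
\|z_1\|_{L^4}^2\le t^{-1}\|z\|_\infty\|z\|_w\le C\nu^{n/4}MP,
\]
and Lemma \ref{le:var} yields $\|T^*z_1\|_\infty\le C\sqrt{MP}$.

For the other part we have $|z_2|\le t\|z\|_\infty/w$. Condition \eqref{adm} implies that
\[
(-\nu\Delta-\bb\cdot\nabla+\kappa)(1/w)\ge\kappa/(2w).
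\]
The function $T^*z_2$ is continuous in $\Omega$ and $w(x_0)=1$. The comparison principle therefore gives $|T^*z_2(x_0)|\le2t\|z\|_\infty/\kappa\le M/2$.

Since $x_0$ is arbitrary, \eqref{split} shows that $M\le P+C\sqrt{MP}+M/2$. Thus $M\le\mathsf KP$.
\end{proof}

Theorem \ref{th:max} carries any maximum norm estimator for the two linear equations over to the control problem, with no further dependence on $\nu$. Under \textbf{(F)} we have not computed $\mathsf K$. For constant fields every constant is explicit.

\begin{corollary}[fully computable pointwise bounds]\label{co:max}
Assume \textbf{(A1)}, let $\bb$ be constant and let $f,y_\Omega\in L^\infty(\Omega)$. Let $(y_\T,p_\T,u_\T)$ solve the stabilized scheme. Let $\mathcal E_{st}$ and $\mathcal E_{ad}$ be given by \eqref{E}, and put $\mathcal E_{ct}=\|e_{ct}\|_\infty$. Then
\begin{gather*}
\|\bar p-p_\T\|_\infty\le\mathcal E_p:=\Big(1+\frac4{\vartheta\kappa^2}\Big)\Big(\mathcal E_{ad}+\frac{\mathcal E_{st}}\kappa+\frac{\mathcal E_{ct}}{\kappa^2}\Big),\\
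\|\bar u-u_\T\|_\infty\le\mathcal E_u:=\mathcal E_{ct}+\frac{\mathcal E_p}\vartheta,\qquad\|\bar y-y_\T\|_\infty\le\mathcal E_y:=\mathcal E_{st}+\frac{\mathcal E_u}\kappa .
\end{gather*}
Up to null sets,
\[
\{p_\T\ge-\vartheta u_a+\mathcal E_p\}\subset\{\bar u=u_a\}\subset\{p_\T\ge-\vartheta u_a-\mathcal E_p\},
\]
and the analogous inclusions hold for $u_b$. If \textbf{(S)} holds, then
\begin{align*}
\mathcal E_y+\mathcal E_p+\mathcal E_u\le C\ell\Big(&\|\bar y-y_\T\|_\infty+\|\bar p-p_\T\|_\infty+\|\bar u-u_\T\|_\infty\\
&+\max_Kh_K^2\big(\|\osc_K^{st}\|_{L^\infty(K)}+\|\osc_K^{ad}\|_{L^\infty(K)}\big)\Big),
\end{align*}
where $C$ depends on $\nu$, $\bb$, $\kappa$ and $\vartheta$ but not on the size of the elements.
\end{corollary}
\begin{proof}
Combine Theorems \ref{th:pde} and \ref{th:max}, and note that $\bar u=u_a$ exactly where $\bar p\ge-\vartheta u_a$.
\end{proof}

\section{Examples}\label{s:examples}
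For a single equation, \eqref{conj} is coercive as soon as $\nu|\nabla\psi|^2+|\bb\cdot\nabla\psi|\le\alpha\kappa$. One might therefore suspect that the factor $2$ in \eqref{adm} comes from the proof. It does not: a suitable active set makes errors decay more slowly than they do for the state equation alone. The examples below satisfy the hypotheses of Theorem \ref{th:local}; we do not claim that they solve the stabilized scheme.

\begin{theorem}[the class of weights is nearly optimal]\label{th:sharp}
Let $\Omega=(0,1)^2$ and $\kappa=1$. Suppose that \eqref{adm} is modified in one of the following ways:
\begin{itemize}
\item[(i)] the term $|\bb\cdot\nabla\psi|$ is multiplied by a number $c\in[0,1)$;
\item[(ii)] the coefficient $2$ is replaced by $1.9$.
\end{itemize}
Then there are $\alpha<1$ and $\vartheta>0$ for which no bound
\[
\|\bar y-y_\T\|_w\le C(\eta_{st,w}+\eta_{ad,w}+\eta_{ct,w})
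\]
holds, with $C$ independent of $\nu$ and $\bb$, for all data, all approximations satisfying \eqref{R}, and all weights in the enlarged class.
\end{theorem}
\begin{proof}
Let $u_a=0$, $\phi=\sin(\pi x_1)\sin(\pi x_2)$ and $A=-\nu\Delta+\bb\cdot\nabla+1$. In both examples the residuals are functions. We take their $L^2(K)$ norms as indicators, on a mesh so fine that $w_K\le2w$ on each $K$.

\noindent\framebox{Example 1.} Let $\bb=(\beta,0)$, $\nu=\beta^3$ and $\psi=x_1/\beta$, with $\beta\to0$. Then $\bb\cdot\nabla\psi=1$ and $\nu|\nabla\psi|^2=\beta$. For small $\beta$, the condition in (i) holds with $\alpha=(1+c)/2$.

Put $\bar y=\phi/w$, $f=A\bar y$ and $y_\Omega=0$. Then $\bar p=T^*\bar y\ge0$, so \eqref{opt} holds with $\bar u=0$. For the zero approximation, the only nonzero residual is $f$, and
\[
wf=-\nu\Delta\phi+(\beta+2\beta^2)\partial_1\phi-\beta\phi=O(\beta).
\]
On the other hand, $\|\bar y\|_w=\frac12$. This proves (i).

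\noindent\framebox{Example 2.} We first work on $\R$. Let $L=1-\partial_s^2$. The kernel of $L^{-2}$ is $k_1(s)=\frac14(1+|s|)e^{-|s|}$. Put
\[
\gamma=1-\tfrac15\log4=0.7227\ldots,\qquad t=e^{-5\gamma}=4e^{-5}.
\]
Let $m_\varepsilon\ge0$ be a smooth bump with integral $1$ and support $[-\varepsilon,\varepsilon]$. Define
\[
D(s)=\sum_{j\in\mathbb Z}(-t)^jm_\varepsilon(s-5j),\qquad P=k_1*D .
\]
The convolution converges because $\gamma<1$. The functions $D$ and $P$ are smooth, they satisfy $L^2P=D$, and a shift by $5$ multiplies both by $-t$. As $\varepsilon\to0$, uniformly on $[-\varepsilon,\varepsilon]$,
\[
4P\to1+\Sigma(\tfrac14)+\Sigma(4e^{-10}),\qquad\Sigma(x):=\sum_{j\ge1}(1+5j)(-x)^j=-\frac x{1+x}-\frac{5x}{(1+x)^2}.
\]
Since $\Sigma(\frac14)=-1$, the limit is negative. Fix $\varepsilon$ such that $P<0$ on $[-\varepsilon,\varepsilon]$. For a sufficiently small fixed $\vartheta$ we then have $D=\chi Z$, where $Z=-P/\vartheta$ and $\chi$ is a smooth $5$--periodic function with values in $[0,1]$ and the same support as $D$.

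As $Z$ does not vanish on the support of $D$, there is a smooth function $N\ge|Z|$, bounded on $[0,\infty)$, that equals $|Z|$ on this support. Put $U=\frac12Z+(\chi-\frac12)N$. On the support of $D$ we have $U=\chi Z$ where $Z>0$, and $U=(1-\chi)Z$ where $Z<0$. Off the support, $U\le\min\{0,Z\}$. In all cases,
\[
U_+-(U-Z)_+=D .
\]

Now let $\bb=0$ and $\nu\to0$. Evaluate the above functions at $s=x_1/\sqrt\nu$ and take $\psi=\gamma s$. Since $1.9\gamma^2<0.993$, the condition in (ii) holds with $\alpha=0.993$. Choose $u_b>\sup_{s\ge0}(|U|+|Z|)$ and set
\begin{align*}
\bar y&=0,&\bar p&=-\vartheta U\phi,&\bar u&=U_+\phi,\\
y_\T&=-(LP)\phi,&p_\T&=-\vartheta(U-Z)\phi,&u_\T&=(U-Z)_+\phi .
\end{align*}
With $f=-\bar u$ and $y_\Omega=-A\bar p$, system \eqref{opt} holds and $e_{ct}=0$. The state and adjoint residuals are
\[
A((LP)\phi)-(L^2P)\phi\qquad\text{and}\qquad A(P\phi)-(LP)\phi .
\]
For a smooth function $V(s)$ we have
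\[
A(V\phi)-(LV)\phi=-2\sqrt\nu\,V'\partial_1\phi-\nu V\Delta\phi .
\]
The products of $e^{\gamma s}$ with $P$ and its derivatives are bounded. Hence $\eta_{st,w}+\eta_{ad,w}=O(\sqrt\nu)$. In contrast, $(e^{\gamma s}LP)^2$ is periodic and not identically zero, so $\|\bar y-y_\T\|_w$ tends to a positive limit. This proves (ii).
\end{proof}

\end{document}
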